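# Stable Linearizations Certify the Accuracy of Belief Propagation on Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief Propagation (BP) approximates the marginals of a Markov Random Field (MRF), and its linearization comes with an exact convergence criterion. Convergence alone, however, does not say whether the resulting beliefs are correct. This paper shows that the linearization also controls *accuracy*. On any graph with a positive definite linearization, the error of BP is bounded by the echo that the linearization fails to cancel. This has three consequences for graphs without short cycles. First, if the linearization is uniformly stable, then the average error of BP is exponentially small in the girth. Second, the Bethe approximation is asymptotically exact for arbitrary potentials of strength up to $c/\sqrt{\Delta}$ on graphs of degree $\Delta$. This order is optimal, whereas correlation decay reaches only order $1/\Delta$. Third, for two classes, weak potentials and a small random set of labels, convergence of Linearized BP with a fixed margin implies that it returns the labels of *exact* inference on almost all nodes.

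## 1 Introduction

Belief Propagation (BP) computes exact marginals on trees and is used as a heuristic on graphs with cycles. Its users face two questions: whether it converges, and whether its limit is correct. An early empirical study found that the two tend to go together (Murphy, Weiss, and Jordan 1999). We prove a form of this observation.

**Linearized message passing.** Koutra et al. (2011) and Gatterbauer et al. (2015) replace BP by a linear system for semi-supervised node classification. Gatterbauer (2017) extends this to arbitrary pairwise MRFs. The system contains an "echo cancellation" term, and its iteration converges exactly when a spectral radius is below 1. The derivation compares the system with BP as the potentials of a fixed network become uniform. It leaves open whether, throughout the region of convergence, the system finds the Maximum Marginal (MM) labels of the MRF itself.

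**Guarantees for accuracy.** Large girth is not enough to make BP accurate, since distant nodes can have a strong joint influence. The standard additional assumption is correlation decay (Tatikonda and Jordan 2002). For general potentials on graphs of degree $\Delta$, it requires strength $O(1/\Delta)$. Stronger potentials have been handled for special families, such as ferromagnets with aligned priors (Dembo and Montanari 2010) and bipartite two-spin models (Sly and Sun 2014), and for random models (Guerra and Toninelli 2004). At strength $o(1/\sqrt\Delta)$, naive mean field already gives the free energy (Basak and Mukherjee 2017; Eldan 2020). Spectral conditions yield fast samplers (Eldan, Koehler, and Zeitouni 2022), but do not identify the marginals with those of BP.

| | **correlation decay** | **mean field** | **ferromagnets** | **random models** | *this work* |
|---|---|---|---|---|---|
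| graph | large girth | arbitrary | tree-like | random | large girth |
| potentials | arbitrary | arbitrary | attractive | random | arbitrary |
| strength | $O(1/\Delta)$ | $o(1/\sqrt\Delta)$ | arbitrary | $O(1/\sqrt\Delta)$ | $O(1/\sqrt\Delta)$ |

Figure 1: Regimes in which the Bethe approximation of the free energy is asymptotically exact.

**Contributions.** We (*i*) bound the error of BP on any graph by the residual echo of its linearization (Theorem 4); (*ii*) show that stability implies accuracy at large girth (Theorem 5); (*iii*) prove the Bethe formula for worst-case potentials up to the optimal order of strength (Theorem 6); and (*iv*) turn the convergence criterion of Gatterbauer (2017) into a guarantee for exact MM labels (Theorem 7).

Several ingredients are known. The Hessian of the Bethe free energy was studied by Watanabe and Fukumizu (2009), and the linear response of BP by Welling and Teh (2004). That a node's response to its own prior should match its variance is a design principle of adaptive TAP (Opper and Winther 2001) and of "diagonal consistency" (Yasuda and Tanaka 2013). Free energies have also long been compared through differential equations (Guerra 2001). Our new step is a maximum principle on the polytope of beliefs, which shows that approximate diagonal consistency *forces* a convex approximation to be accurate.

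## 2 BP for pairwise MRFs

Consider a simple graph with $n$ nodes, where node $v$ has at most $k$ classes. Given positive priors $x_v$ and positive edge potentials $\psi_{uv}$, a labeling $\sigma$ has probability $W(\sigma)/Z$, where

$$W(\sigma)=\prod_v x_v(\sigma_v)\prod_{uv}\psi_{uv}(\sigma_u,\sigma_v).$$

Let $J_{uv}$ be the entrywise logarithm of $\psi_{uv}$, and let $J$ be the symmetric block matrix with these blocks. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $P$ be the product of simplices containing all belief vectors $p=(p_v)_v$. Its vertices are the labelings. Let $S(p)\le n\log k$ be the sum of the entropies of the $p_v$. The *exact free energy* is

$$F^*(p)=\min\{-\mathbb E_\nu\log W-\mathrm{Ent}(\nu):\ \nu\text{ has node marginals }p\},$$

where Ent is Shannon entropy. Its minimum is $-\log Z$, attained at the true marginals $p^*$. The *Bethe free energy* is

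$$F(p)=-\sum_v\langle\log x_v,p_v\rangle-S(p)-\sum_{uv}\max_q\big(\langle J_{uv},q\rangle-\mathrm{MI}(q)\big).\tag{1}$$

Here $q$ ranges over joint distributions with marginals $p_u,p_v$, and MI is mutual information. We call the maximizer $q_{uv}$. The interior stationary points of $F$ are the beliefs at fixed points of BP (Yedidia, Freeman, and Weiss 2005). We write $\log Z_B:=-\min F$.

Both $F$ and $F^*$ are continuous on $P$ and smooth on the relative interior of each face. They agree at the vertices, and their difference does not depend on the priors. Observing labels restricts $P$ to a face, and is a limit of positive priors. Our bounds are uniform in the priors and therefore also hold with observed labels.

## 3 Certifying BP by its linearization

This section states the results. All proofs are in Appendices B and C. We center the linearization around an arbitrary belief vector.

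**Definition 1** (Centering). *For $p\in P$, let $V_v$ be the space of mean-zero functions in $L^2(p_v)$, and let $V=\bigoplus_vV_v$. For an edge $uv$, let $R_{uv}:V_v\to V_u$ be conditional expectation under $q_{uv}$.*

We identify $\hat y\in V$ with the change $\Pi\hat y:=(p_v(i)\hat y_v(i))_{v,i}$ of beliefs. Thus $V$ is the tangent space of the smallest face containing $p$.

**Definition 2** (Linearization). *The linearization at $p$ is the self-adjoint operator $H(p)$ on $V$ whose nonzero blocks are*

$$H_{vv}=I+\sum_{u\in N(v)}R_{vu}R_{uv}(I-R_{vu}R_{uv})^{-1},\qquad H_{uv}=-R_{uv}(I-R_{vu}R_{uv})^{-1}.$$

This operator is the Hessian of $F$. If $p$ is a fixed point and the priors are multiplied by $1+\hat x$, then to first order the beliefs are multiplied by $1+\hat y$, where $H\hat y=\hat x$. The sum in $H_{vv}$ is the echo cancellation. For uniform $p$ and doubly stochastic potentials, dropping the factors $(I-R_{vu}R_{uv})^{-1}$ gives Eq. (20) of Gatterbauer (2017).

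Under exact inference, a node's belief responds to its own prior with gain exactly 1, by Bayes' rule. We measure how far the linearization is from this.

**Definition 3** (Residual echo). *If $p$ is not a vertex and $H(p)$ is positive definite, let*

$$\chi(p):=\frac{\operatorname{tr}H(p)^{-1}}{\dim V},\qquad \mathrm{echo}(p):=\Big|\frac1{\chi(p)}-1\Big|.$$

**Theorem 4** (Echo bound). *On any graph, suppose that $H(p)\succeq aI$ with $a>0$ and $\mathrm{echo}(p)\le\lambda$ at every non-vertex $p\in P$. Then*

$$|F(p)-F^*(p)|\le\lambda S(p)\quad\text{for all }p\in P.$$

*Moreover, for all priors, BP has unique fixed-point beliefs $p^{BP}$, and*

$$|\log Z-\log Z_B|\le\lambda n\log k,\qquad \frac1n\sum_v\mathrm{KL}(p_v^*\,\|\,p_v^{BP})\le\frac{2\lambda\log k}{a}.$$

Notice that the assumptions involve only BP, while the conclusion concerns exact inference.

### Stability and accuracy

From now on, the graph has girth at least $g\ge10$.

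**Theorem 5** (Stability implies accuracy). *Suppose that $aI\preceq H(p)\preceq bI$ for all $p\in P$, where $0<a<b$. Then Theorem 4 holds with $\lambda=Ce^{-cg}$, where $c,C>0$ depend only on $a$ and $b$.*

The assumption says that the damped iteration $\hat y\leftarrow\hat y+(\hat x-H\hat y)/b$ converges at a uniform rate around every centering point. No separate bound on the degrees or the potentials is needed.

The next theorem has a purely local assumption. It allows unstable directions and multiple fixed points.

**Theorem 6** (Square-summable potentials). *Suppose that $\sum_{u\in N(v)}\|J_{uv}\|^2\le1/64$ for every node $v$. Then, for all priors,*

$$|\log Z-\log Z_B|\le Ce^{-cg}n,$$

*where $c>0$ is absolute and $C$ depends only on $k$. If also $J\preceq I$, then Theorem 4 holds with $a=1/4$ and $\lambda=Ce^{-cg}$.*

### Exact labels from one convergence criterion

Now let the classes be $\pm1$, with uniform priors and potentials $\psi_{uv}(i,j)=1+\theta_{uv}ij$. Each edge can express homophily or heterophily. Let $\Theta=(\theta_{uv})$, and let $D$ be diagonal with $D_{vv}=\sum_u\theta_{uv}^2$. Let $\hat x_v$ be the observed label of $v$, or 0 if there is none. In its node-wise form, the linearization of Gatterbauer (2017) is

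$$y\leftarrow\hat x+(\Theta-D)y.\tag{2}$$

It converges for all inputs if and only if the spectral radius $\rho(\Theta-D)$ is below 1. This criterion inspects only one centering point, yet it suffices.

**Theorem 7** (Convergence implies exact labels). *For every $s\in(0,1)$ there are $c,C>0$ with the following property. Suppose that $\rho(\Theta-D)\le s$ and all $|\theta_{uv}|\le\delta$. Put $\epsilon=\delta+e^{-cg}$. Fix any labeling $\tau$, and reveal it on a set $T$ that contains each node independently with probability $f$. Let $y$ be the limit of Eq. (2), and let $m^*_v=\mathbb E[\sigma_v\mid\sigma_T=\tau_T]$. Then*

$$\mathbb E_T\sum_{v\notin T}(m_v^*-y_v)^2\le C(f^2+\epsilon)\,n.\tag{3}$$

*If moreover $\epsilon\le f^2$ and all $D_{vv}\ge\gamma>0$, then the expected number of unlabeled nodes at which $\operatorname{sign}(y_v)$ is not the unique MM label is at most $C'f^{1/3}n$. Here $C'$ depends only on $s$ and $\gamma$.*

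In other words, once single edges are weak and short cycles are absent, the linearization reproduces exact inference from few labels throughout its region of convergence.

## 4 Illustrating examples

We examine the scope of the theorems on $\Delta$-regular graphs with two classes.

> **Question 1.** *Does stability include the classical regime?*
>
> *Result 1.* Yes. It holds whenever all $|\theta_{uv}|\le\theta$ and $(\Delta-1)\theta<1$.

Among $2\times2$ tables with a given odds ratio, the absolute correlation is largest at uniform marginals, so $\|R_{uv}\|\le\theta$. Lemma 8 below then gives $1-\frac{\Delta\theta}{1+\theta}\preceq H\preceq1+\frac{\Delta\theta}{1-\theta}$.

> **Question 2.** *Does Eq. (2) converge far outside that regime?*
>
> *Result 2.* Yes. The total influence $\sum_u|\theta_{uv}|$ can be of order $\sqrt\Delta$.

Every bipartite $\Delta$-regular graph has a signing with spectral radius at most $2\sqrt{\Delta-1}$ (Marcus, Spielman, and Srivastava 2015). With these signs and $|\theta_{uv}|=\beta/\sqrt\Delta$, we get $\rho(\Theta-D)\le2\beta+\beta^2$. Theorem 7 thus applies for every $\beta<\sqrt2-1$. The echo term $D=\beta^2I$ stays of constant size.

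> **Question 3.** *Can the order $1/\sqrt\Delta$ in Theorem 6 be improved?*
>
> *Result 3.* No, whatever the girth.

Take unit priors and $J_{uv}(i,j)=\pm4ij/\sqrt\Delta$ with random signs. Each $\log W(\sigma)$ is sub-Gaussian with variance proxy $8n$. Hence some signing has $\log Z\le n\log2+4n\sqrt{\log2}$. Evaluating $F$ at uniform beliefs gives $\log Z_B\ge n\log2+\frac{n\Delta}2\log\cosh(4/\sqrt\Delta)$. For large $\Delta$ the difference exceeds $0.6n$.

## 5 Conclusions

The linearization of BP carries enough information to certify accuracy, and the relevant quantity is its uncancelled echo. This gives guarantees for frustrated networks well beyond correlation decay. Our bounds on beliefs are averages over nodes. The first part of Theorem 6 concerns the global Bethe optimum, which BP need not find. The sharp constant in that theorem, and a version of Theorem 7 for more than two classes, remain open.

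## A Nomenclature

| Symbol | Meaning |
|---|---|
| $F^*,F$ | exact and Bethe free energy |
| $S$ | sum of node entropies |
| $V$, $\iota_v$ | residual space at $p$, and the inclusion $V_v\to V$ |
| $\Pi$ | map from residuals to changes of beliefs |
| $R_{uv}$, $H$ | edge modulation and linearization at $p$ |
| $X_v^r$ | products of modulations along paths from $v$ |
| $e(\sigma)$ | stacked indicator vectors of a labeling |

## B Derivation of the echo bound

This appendix proves Theorems 4 and 5. Hessians are taken within the smallest face containing $p$ and are written as operators on $V$.

**Lemma 8** (Hessians). *The Hessian of $S$ is $-I$. The Hessian of $F^*$ is $\Sigma^{-1}$, for a positive definite $\Sigma$ with $\Sigma_{vv}=I$. The Hessian of $F$ is*

$$H=I+\sum_{uv}\left(\begin{bmatrix}I&R_{vu}\\R_{uv}&I\end{bmatrix}^{-1}-I\right),\tag{4}$$

*where each summand acts on $V_v\oplus V_u$. The claim about $F^*$ holds for any positive weight $W$.*

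*Proof.* The first claim follows by differentiation.

On a face, $F^*$ is the Legendre transform of the log-partition function. Let $\nu$ be the minimizer in the definition of $F^*(p)$, and define $(\Sigma h)_v=\mathbb E_\nu[\sum_uh_u(\sigma_u)\mid\sigma_v]$ for $h\in V$. Tilting $\nu$ by $\exp\sum_uh_u$ changes the marginals by $\Pi\Sigma h$ to first order, so the Hessian is $\Sigma^{-1}$. Clearly $\Sigma_{vv}=I$. Also $\langle h,\Sigma h\rangle=\mathrm{Var}_\nu(\sum_uh_u)>0$ for $h\ne0$, because $\nu$ is positive on all labelings in the face.

Finally, the term of edge $uv$ in Eq. (1) is the exact free energy of that single edge plus the entropies of $p_u$ and $p_v$. This gives Eq. (4), and block inversion gives Definition 2. □

### A maximum principle

**Lemma 9** (Comparison). *Let $F^*$ be the exact free energy of any positive weight. Let $\tilde F$ be continuous on $P$, smooth on the relative interior of each face, and equal to $F^*$ at the vertices. Suppose that its Hessian $\tilde H$ is positive definite, and define its echo as in Definition 3.*

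*(a) If the echo is at most $\lambda$ everywhere, then $|\tilde F-F^*|\le\lambda S$.*

*(b) If the echo is at most $\Lambda$ everywhere, and at most $\lambda$ wherever $\dim V>d$, then $|\tilde F-F^*|\le(\lambda n+\Lambda d)\log k$.*

*Proof.* Fix $t>\lambda$. Suppose that $F^*-\tilde F-tS$ attains its maximum at a non-vertex $p$. Its Hessian there is negative semidefinite, so $0\prec\Sigma^{-1}\preceq\tilde H-tI$. Invert and take normalized traces. Jensen's inequality for the convex function $z/(1-tz)$, applied to the eigenvalues of $\tilde H^{-1}$, gives

$$1=\frac{\operatorname{tr}\Sigma}{\dim V}\ge\frac{\operatorname{tr}(\tilde H-tI)^{-1}}{\dim V}\ge\frac{\chi}{1-t\chi}.$$

Hence $1/\chi\ge1+t$.

Suppose instead that $\tilde F-F^*-tS$ attains its maximum at a non-vertex. There $\tilde H+tI\preceq\Sigma^{-1}$. Concavity of $z/(1+tz)$ gives $1\le\chi/(1+t\chi)$, so $1/\chi\le1-t$.

In both cases the echo at the maximizer exceeds $\lambda$. Under (a), both maxima are therefore attained at vertices, where the functions vanish. Let $t\downarrow\lambda$.

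Under (b), both maxima are attained where $\dim V\le d$. At such a point $S\le d\log k$, so part (a) bounds both maxima by $\Lambda d\log k$. Again let $t\downarrow\lambda$. □

*Proof of Theorem 4.* Lemma 9(a) gives the bound on $F-F^*$, and hence the bound on $\log Z$.

The function $F+aS$ is convex, and $S$ is strictly concave with infinite inward slope at the boundary. So $F$ has exactly one interior stationary point $p^{BP}$, its minimizer. Convexity of $F+aS$ gives

$$a\sum_v\mathrm{KL}(p^*_v\|p_v^{BP})\le F(p^*)-F(p^{BP}).$$

Since $F^*(p^*)\le F^*(p^{BP})$, the right side is at most $2\lambda n\log k$. □

### Edges and paths

The matrix $\operatorname{diag}(p_v)-p_vp_v^{\mathsf T}$ has norm at most $1/2$, so $\|\Pi\|^2\le1/2$.

**Lemma 10** (Edges). *Let $\delta=\|J_{uv}\|$.*

*(a) $\|R_{uv}\|\to0$ as $p$ approaches a vertex.*

*(b) If $\delta\le1/8$, then $\|R_{uv}-(\Pi^*J\Pi)_{uv}\|\le10\delta^2$ for all $p$.*

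*Proof.* By Lagrange multipliers, $q_{uv}(i,j)=p_u(i)p_v(j)e^{w(i,j)}$ with $w(i,j)=J_{uv}(i,j)+\alpha(i)+\alpha'(j)$. The constraint $e^{-\alpha'(j)}=\sum_ip_u(i)e^{J_{uv}(i,j)+\alpha(i)}$ shows that $\alpha'$ varies by at most $2\delta$. So $w(i,\cdot)$ varies by at most $4\delta$. Since $e^{w(i,\cdot)}$ has mean 1 under $p_v$, we get $|w|\le4\delta$.

Let $h\in V_u$ and $h'\in V_v$ be unit vectors. If $p_u$ and $p_v$ each put mass at least $1-t$ on one class, then $\mathbb E|h|,\mathbb E|h'|\le2\sqrt t$. Hence $|\mathbb E_q[hh']|\le4te^{4\delta}$, proving (a).

For (b), write $e^w=1+w+(e^w-1-w)$. The terms $1,\alpha,\alpha'$ contribute nothing to $\mathbb E_q[hh']$, because $h$ and $h'$ have mean zero. The remainder is at most $e^{4\delta}-1-4\delta\le10\delta^2$. □

Let $r\ge1$ and $g\ge2r+3$. Define $X_v^r:V_v\to V$ as follows. Its block at $v$ is $I$. Its block at a node $u$ within distance $r$ is the product of the modulations along the shortest path from $v$ to $u$. All other blocks are zero.

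**Lemma 11** (Paths). *We have $HX_v^r=\iota_v+Y_v^r$, where $Y_v^r$ is supported at distances $r$ and $r+1$ from $v$. If $\sum_u\|R_{uw}\|^2\le\kappa<1$ for all nodes $w$, then*

$$\|X_v^r\|^2\le\frac1{1-\kappa},\qquad\|Y_v^r\|^2\le\frac{2\kappa^r}{(1-\kappa)^2}.$$

*Proof.* Write $X_u$ for the blocks. Consider an edge from a parent $w$ to a child $u$ within distance $r$. Its summand in Eq. (4) maps $(X_w,R_{uw}X_w)$ to $(0,-X_u)$. These terms cancel the identity term everywhere except at $v$.

The remaining contributing edges join a node $w$ at distance $r$ to a node $u$ at distance $r+1$, and their outer endpoints are distinct. With $Q=R_{wu}R_{uw}$, such an edge contributes

$$\big(Q(I-Q)^{-1}X_w,\ -R_{uw}(I-Q)^{-1}X_w\big).$$

By induction, the sum of $X_w^*X_w$ over nodes at distance $j$ is at most $\kappa^jI$. This bounds $\|X_v^r\|$ and gives $\|Y_v^r\|^2\le\kappa^r(\kappa^2+\kappa)/(1-\kappa)^2$. □

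### Theorem 5: Stability implies accuracy

*Proof.* Put $\omega=1-a/b$. In the series $H^{-1}=b^{-1}\sum_i(I-H/b)^i$, the $i$-th term only connects nodes within distance $i$. So the block of $H^{-1}$ between two node sets at distance at least $\ell$ has norm at most $\omega^\ell/a$.

Let $j=\lfloor(g-3)/4\rfloor$. We may assume $16\sqrt2\,b\,\omega^j\le a^2$. Otherwise $g$ is bounded in terms of $a$ and $b$, and the trivial bound $\mathrm{echo}\le\max(b,1)$ suffices.

Fix a face of positive dimension, and let $M(p)=\max_v\|X_v^j\|\ge1$ on its relative interior. Splitting paths after $j$ steps gives $\|X_v^{2j}\|^2\le M^2+M^4\le2M^4$. Since $\iota_v$ and $Y_v^{2j}$ have disjoint supports,

$$\|Y_v^{2j}\|\le\|HX_v^{2j}\|\le\sqrt2\,bM^2.$$

Lemma 11 gives

$$X_v^{2j}=H^{-1}\iota_v+H^{-1}Y_v^{2j}.\tag{5}$$

Restricting Eq. (5) to the ball of radius $j$ yields $M\le(1+\sqrt2\,b\,\omega^jM^2)/a$. Thus $M\le4/a$ implies $M\le2/a$.

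Near a vertex of the face, Lemma 10(a) gives $M\to1$ and $H\to I$. In particular $a\le1$, and $M<2/a$ there. The function $M$ is continuous on a connected set, so $M\le2/a$ throughout.

The block of Eq. (5) at $v$ now gives

$$\|I-(H^{-1})_{vv}\|\le4\sqrt2\,b\,\omega^{2j}/a^3.$$

The same bound holds for $|1-\chi|$. Since $\chi\ge1/b$, the echo is at most $b$ times this bound. □

## C Derivation of the explicit criteria

### Few unstable directions

Under the assumptions of Theorems 6 and 7, the Bethe free energy need not be convex. We restore convexity by a correction of small trace. The Gaussian decomposition in the next proof is due to Eldan (2020), in the form given by El Alaoui and Montanari (2022).

**Lemma 12** (Convex correction). *Fix $a>0$ and $\kappa\in(0,1)$. Let $L\succeq0$ be a block matrix of the same size as $J$, with $\|L_{vv}\|\le4$ and $\operatorname{tr}L,\ \operatorname{tr}L^2\le\zeta n$. Suppose that, for all $p$ and $v$,*

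$$H(p)+\Pi^*L\Pi\succeq aI,\qquad\sum_u\|R_{uv}\|^2\le\kappa.$$

*Then $|\log Z-\log Z_B|\le C(\kappa^{g/4}+\zeta^{1/3})n$ for all priors, where $C=C(a,\kappa,k)$. If $L=0$, then $\mathrm{echo}(p)\le C\kappa^{g/4}$.*

*Proof.* Let $F_L^*$ be the exact free energy of the weight $W\exp(-\frac12e^{\mathsf T}Le)$. Let $F_L(p)=F(p)+\frac12p^{\mathsf T}Lp$. These two functions agree at the vertices.

(*i*) *Echo of $F_L$.* Put $\tilde L=\Pi^*L\Pi$ and $G=(H+\tilde L)^{-1}$. The diagonal blocks of $H+\tilde L$ are at most $b:=2+1/(1-\kappa)$. So $\chi\ge1/b$, and the echo is at most $b$ everywhere.

Take $r=\lfloor(g-3)/2\rfloor$. By Lemma 11,

$$I-G_{vv}=\iota_v^*GY_v^r+\iota_v^*G\tilde LX_v^r.$$

Sum the traces over $v$. By Cauchy–Schwarz, the last terms contribute at most

$$\|\tilde LG\|_{\mathrm F}\Big(\sum_v\|X_v^r\|_{\mathrm F}^2\Big)^{1/2}\le C\sqrt{\zeta n\dim V}.$$

Hence the echo is at most $C(\kappa^{g/4}+\sqrt{\zeta n/\dim V})$. This proves the claim for $L=0$. In general, Lemma 9(b) with $d=\zeta^{1/3}n$ gives

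$$|F_L-F_L^*|\le C(\kappa^{g/4}+\zeta^{1/3})n.\tag{6}$$

(*ii*) *Removing the correction.* Let $\Phi=\max_p\big(\frac12p^{\mathsf T}Lp-F_L^*(p)\big)$. By Eq. (6), it suffices to show

$$\Phi\le\log Z\le\Phi+\sqrt{n\operatorname{tr}L}.$$

The first inequality follows from $\log Z\ge\mathbb E_\nu\log W+\mathrm{Ent}(\nu)$, since $\mathbb E_\nu[e^{\mathsf T}Le]\ge p^{\mathsf T}Lp$ when $\nu$ has marginals $p$.

For the second, draw $\sigma$ from the MRF and observe $O=\sqrt t\,e(\sigma)+\xi$, with $\xi$ standard Gaussian. Conditioning on $O$ lowers the entropy by at most $tn/2$ on average. Comparison with the estimator $O/\sqrt t$ shows that $\mathbb E\,\mathrm{Cov}(e\mid O)\preceq I/t$. Splitting $\log Z=\mathbb E\log W+\mathrm{Ent}$ over the conditional laws therefore gives

$$\log Z\le\Phi+\frac{\operatorname{tr}L}{2t}+\frac{tn}2.$$

Optimize over $t$. □

### Theorem 6: Arbitrary potentials

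*Proof.* Let $\beta=1/8$ and $\delta_{uv}=\|J_{uv}\|$. Lemma 10(b) gives $\|R_{uv}\|\le\delta_{uv}/2+10\delta_{uv}^2\le\frac74\delta_{uv}$. So we may take $\kappa=1/20$. Also,

$$\|H_{uv}+R_{uv}\|\le\frac{\|R_{uv}\|^3}{1-\|R_{uv}\|^2}\le\delta_{uv}^2.$$

We have $H_{vv}\succeq I$, and the norm of a symmetric block matrix is at most its largest row sum of block norms. Hence

$$H\succeq(1-11\beta^2)I-\Pi^*J\Pi.\tag{7}$$

If $J\preceq I$, then $H\succeq I/4$, and Lemma 12 with $L=0$ proves the second claim.

In general, let $L$ be the part of $J$ on its eigenvalues above $3\beta$. Then $J-L\preceq3\beta I$, and Eq. (7) gives $H+\Pi^*L\Pi\succeq I/2$. Since $L\preceq J^2/(3\beta)$, we have $\|L_{vv}\|\le\beta/3$.

On a rooted subtree, $J$ is the sum of its parent-to-child part and the transpose of that part. Each has norm at most $\beta$. For $r=\lfloor(g-2)/2\rfloor$, every ball of radius $r$ is a tree, so $\operatorname{tr}J^{2r}\le kn(2\beta)^{2r}$. It follows that $\operatorname{tr}L,\ \operatorname{tr}L^2\le kn(2/3)^{2r}$. Apply Lemma 12. □

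### Theorem 7: Two classes

Constants now depend only on $s$. Let $A=I-\Theta+D$, so that $(1-s)I\preceq A\preceq(1+s)I$ and $y=A^{-1}\hat x$. The convergence criterion also gives $D_{vv}\le s$ and $\Theta\succeq-sI$. We may assume that $\delta$ and $f$ are small in terms of $s$, since otherwise both claims are trivial.

Describe beliefs by their means $m_v\in[-1,1]$. Put $d_v=1-m_v^2$ and $K=(\theta_{uv}^2)$. The following expansion recovers the free energy of Thouless, Anderson, and Palmer (1977).

**Lemma 13** (Weak edges). *In the orthonormal basis $(\sigma_v-m_v)/\sqrt{d_v}$, uniformly in $m$,*

$$R_{uv}=\sqrt{d_ud_v}\,\big(\theta_{uv}+2\theta_{uv}^2m_um_v+O(|\theta_{uv}|^3)\big).\tag{8}$$

*Moreover, there is a function $\phi$ with $z^4/12\le\phi(z)\le z^4$ on $[-1,1]$ such that*

$$F(m)=\mathrm{const}+\tfrac12m^{\mathsf T}Am+\sum_v\phi(m_v)-\tfrac14\sum_{u,v}K_{uv}m_u^2m_v^2+O(\delta n).\tag{9}$$

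*Proof.* Write $q_{uv}(i,j)=p_u(i)p_v(j)\big(1+t(i-m_u)(j-m_v)\big)$, so that $R_{uv}=t\sqrt{d_ud_v}$. The odds ratios of $q_{uv}$ and $\psi_{uv}$ agree, so

$$\operatorname{artanh}\theta_{uv}=\tfrac14\sum_{i,j}ij\log\big(1+t(i-m_u)(j-m_v)\big)=t-2m_um_vt^2+O(|t|^3).$$

The middle expression increases in $t$. Inverting it gives Eq. (8).

Up to a constant, $J_{uv}(i,j)=ij\operatorname{artanh}\theta_{uv}$. The derivative of the edge maximum in Eq. (1) with respect to $\operatorname{artanh}\theta_{uv}$ is $m_um_v+td_ud_v$. Integrating shows that this maximum is

$$\theta_{uv}m_um_v+\tfrac12\theta_{uv}^2d_ud_v+O(|\theta_{uv}|^3).$$

The entropy of node $v$ is $\log2-m_v^2/2-\phi(m_v)$, with $\phi(z)=\sum_{j\ge2}z^{2j}/(2j(2j-1))$. Summing, and using $\sum_u|\theta_{uv}|^3\le\delta$, gives Eq. (9). □

The quartic terms in Eq. (9) have a nonnegative sum when $\rho(K)\le1/3$. The convergence criterion enforces this, by a weighted version of the Alon–Boppana argument (Nilli 1991).

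**Lemma 14** (Squared potentials). *If $9\delta\le1-s$, then $\rho(K)\le1/3$.*

*Proof.* Suppose $\rho:=\rho(K)>1/3$. Let $\varphi$ be a positive unit Perron vector on a component attaining $\rho$. The walk with transition probabilities $K_{uw}\varphi_w/(\rho\varphi_u)$ is reversible with stationary law $\varphi^2$. Run it in stationarity as $v_0,\dots,v_4$.

We have $\mathbb P(v_{j+2}=v_j)=\sum_{u,w}\varphi_u^2K_{uw}^2/\rho^2\le9\delta^2$. So the event $\mathcal N$ of never backtracking has probability at least $1-27\delta^2$.

Let $t_j=(\varphi_{v_j}/\varphi_{v_{j+1}})^{1/2}$. Reversibility gives $\mathbb Et_j\ge1$, and $\mathbb Et_j^2=\sum_u\varphi_u^2D_{uu}/\rho\le3$. By Cauchy–Schwarz, $\mathbb E[t_j1_{\mathcal N}]\ge1-9\delta$.

The ball of radius 4 around $v_0$ is a tree. For a node $u$ at distance $j\le4$, let $|z_u|$ be $a_j=\sin((j+1)\pi/6)$ times the square root of the walk's probability of following the path from $v_0$ to $u$. Set $z=0$ elsewhere. Choose signs so that $\theta_{uw}z_uz_w\le0$ on every edge. Then $|z|^2\le\sum_ja_j^2=3$, and averaging over $v_0$ gives

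$$-\mathbb E\,z^{\mathsf T}\Theta z\ge2\sqrt\rho\sum_{j=0}^3a_ja_{j+1}\mathbb E[t_j1_{\mathcal N}]\ge3\sqrt{3\rho}\,(1-9\delta)>3s.$$

This contradicts $\Theta\succeq-sI$. □

*Proof of Theorem 7.* (*i*) *The Bethe formula.* Let $s'=(2+s)/3$, and let $L_0$ be the part of $\Theta$ on its eigenvalues above $s'$. Let $j$ be the largest odd integer below $g$. There are no closed walks of length $j$, so $\operatorname{tr}\Theta^j=0$. All eigenvalues are at least $-s$, so $\operatorname{tr}L_0^j\le ns^j$. Therefore

$$\operatorname{tr}L_0,\ \operatorname{tr}L_0^2\le n(s/s')^j.$$

Also $\|L_0\|\le2$. Put $L=L_0\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, so that $p^{\mathsf T}Lp=m^{\mathsf T}L_0m$.

Let $h\in V$ have coordinates $h_v$. By Eq. (8), Lemma 14 and $\Theta-L_0\preceq s'I$,

$$\langle h,(H+\Pi^*L\Pi)h\rangle\ge\sum_vh_v^2\big(1-s'd_v-\tfrac23m_v^2d_v-C\delta\big)\ge(1-s'-C\delta)|h|^2.$$

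The last step uses $s'\ge2/3$. Equation (8) also gives $\sum_uR_{uv}^2\le s'$. Lemma 12 now yields $|\log Z-\log Z_B|\le Ce^{-cg}n$ for all priors, and hence also with observed labels.

(*ii*) *The Bethe optimum.* Let $U$ be the set of unlabeled nodes, and consider only $m$ with $m_T=\tau_T$. Then $m^{\mathsf T}Ay=|T|$ is constant. So $\frac12m^{\mathsf T}Am$ differs by a constant from $Q(m):=\frac12(m-y)^{\mathsf T}A(m-y)$.

Put $\kappa_v=\sum_{u\in T}K_{uv}$. By Eq. (9) and Lemma 14, there is a constant $F_0$ with

$$Q(m)-\tfrac12\sum_{v\in U}\kappa_vm_v^2-C\delta n\ \le\ F(m)-F_0\ \le\ Q(m)+\sum_{v\in U}m_v^4+C\delta n.$$

In the lower bound, use

$$\tfrac12\sum_{v\in U}\kappa_vm_v^2\le f|m-y|^2+f|y|^2+\sum_v(\kappa_v-f)_+.$$

In the upper bound, take $m_U$ to be $y_U$ clipped to $[-1,1]$. With $w=y-\hat x$ and $\alpha=(1-s)/4\ge f$, we obtain

$$F(m)-\min_{m_T=\tau_T}F\ge\alpha|m-y|^2-\mathcal E,\tag{10}$$

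where

$$\mathcal E=f|y|^2+\sum_v(\kappa_v-f)_++\sum_{v\in T}w_v^2+2\sum_v\min(w_v^2,w_v^4)+C\delta n.$$

(*iii*) *Exact marginals.* Let $h$ be supported on $U$. Apply Jensen's inequality, then step (*i*) with and without the additional priors $e^{h_v\sigma_v}$, and then Eq. (10):

$$h^{\mathsf T}m^*\le\log\mathbb E\big[e^{h^{\mathsf T}\sigma}\mid\sigma_T=\tau_T\big]\le h^{\mathsf T}y+\frac{|h|^2}{4\alpha}+\mathcal E+C\epsilon n.$$

Choosing $h=2\alpha(m^*-y)_U$ gives $\alpha|(m^*-y)_U|^2\le\mathcal E+C\epsilon n$.

(*iv*) *Averaging over the labels.* Let $B=A^{-1}-I$, so that $w=B\hat x$. At $m=0$ we have $R_{uv}=\theta_{uv}$ and $\|A-H\|\le C\delta$. By Lemma 11 with $r=\lfloor(g-3)/2\rfloor$, column $v$ of $A^{-1}$ is within Euclidean distance $C\epsilon$ of $X_v^r$. Hence

$$\max_{u,v}|B_{uv}|\le C\epsilon,\qquad\Big(\sum_{u\ne v}B_{uv}^2\Big)^{1/2}\ge\sqrt{D_{vv}}-C\epsilon.\tag{11}$$

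Write $\hat x=f\tau+\xi$. The $\xi_v$ are independent and centered, with second and fourth moments at most $f$. Using Eq. (11) and $\|B\|\le C$, we get:

- $\mathbb E|y|^2\le Cfn$ and $|fB\tau|^2\le Cf^2n$;
- $\mathbb E(\kappa_v-f)_+\le\sqrt{\mathrm{Var}\,\kappa_v}\le\delta$, since $\mathbb E\kappa_v\le f$;
- $\mathbb E[1_{v\in T}(B\xi)_v^2]\le f(B_{vv}^2+Cf)\le C(f^2+\epsilon)$;
- $\mathbb E(B\xi)_v^4\le Cf^2+f\sum_uB_{uv}^4\le C(f^2+\epsilon)$.

Together with $\min((z+z')^2,(z+z')^4)\le4z^2+16z'^4$, these give $\mathbb E\mathcal E\le C(f^2+\epsilon)n$. This proves Eq. (3).

(*v*) *Labels.* We may assume that $f$ is also small in terms of $\gamma$. Given $v\notin T$, the value $y_v=\sum_{u\ne v}B_{vu}\tau_u1_{u\in T}$ is a sum of independent terms. By Eq. (11), each term is at most $C\epsilon$ in absolute value, and the variance is at least $f\gamma/4$. The Berry–Esseen theorem gives

$$\mathbb P(|y_v|\le t\mid v\notin T)\le C'(t+\epsilon)/\sqrt f.$$

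If $m_v^*y_v\le0$, then $|y_v|\le t$ or $|m_v^*-y_v|\ge t$. By Eq. (3) and $\epsilon\le f^2$, the expected fraction of such unlabeled nodes is at most $C'\big((t+f^2)/\sqrt f+f^2/t^2\big)$. Take $t=f^{5/6}$. □
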